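# From Exponentially Many to One: A Sharp Threshold for Leverage Preconditioning in Least Trimmed Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local methods for Least Trimmed Squares (LTS) depend on their starting point. To weaken this dependence, Thormann et al. (2026) divide each squared residual in a projected gradient step by $(1-\tilde h_{ii})^\theta$, where $\tilde h_{ii}$ is the hat value. This paper asks whether some exponent $\theta$ leaves the step with only one fixed point, and how large it has to be. We answer this for Gaussian data with $n$ observations, $\log n\ll p\ll n$ covariates and a retained fraction $\alpha$. The critical exponent is free of the dimension and equals $\theta_c=2/(1-\kappa)^2$, where $1-\kappa$ is the variance of a standard normal variable conditioned on its central $\alpha$-region. Above $\theta_c$, the step has exactly one fixed point with high probability. Below $\theta_c$, the expected number of stable fixed points is exponential in $p$, with a rate that we obtain in closed form. For $\alpha=1/2$, the threshold is about $98.3$. We also determine the estimation error of the unique fixed point and its number of fractional weights.

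**Keywords**: Least Trimmed Squares; Preconditioning; Hat Values; Kac–Rice Formula; Topological Trivialisation

**Mathematics Subject Classification (2020)**: 60B20; 62F35; 62J05; 90C26; 90C33

## 1. Introduction

"The great watershed in optimization isn't between linearity and nonlinearity, but convexity and nonconvexity" [Rockafellar (1993, p. 185)]. High-breakdown regression lies on the non-convex side, and its algorithms are therefore restarted many times. In this paper, we show that a recently proposed rescaling of the residuals can remove the multiplicity of solutions, and we locate the point at which this happens.

We first recall the problem and the rescaled step. Afterwards, we review earlier work on counting local solutions and summarise our contributions.

### 1.1. Least Trimmed Squares and the Preconditioned Step

Let $X\in\mathbb R^{n\times p}$ have rows $x_i^\top$, and let $y\in\mathbb R^n$. The LTS estimator minimises the sum of the $h$ smallest squared residuals [cf. Rousseeuw (1984)]. For weights in the capped simplex $\Delta_h:=\{z\in[0,1]^n:\mathbf 1^\top z=h\}$ and $Z:=\operatorname{diag}(z)$, put
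$$A(z):=X^\top ZX,\quad \beta(z):=A(z)^{-1}X^\top Zy,\quad r(z):=y-X\beta(z),\quad \tilde h_{ii}(z):=z_i\,x_i^\top A(z)^{-1}x_i .$$
Then LTS is equivalent to minimising the concave function $f(z):=\sum_i z_ir_i(z)^2$ over $\Delta_h$, and $\partial f/\partial z_i=r_i^2$ [cf. Giloni and Padberg (2002)].

Thormann et al. (2026, Algorithm 2) treat this problem with a preconditioned successive Boosted Difference of Convex Functions Algorithm (sBDCA). Its central step is
$$z\mapsto P\big(z-\eta F(z)\big),\qquad F_i(z):=\frac{r_i(z)^2}{(1-\tilde h_{ii}(z))^{\theta}},\tag{1}$$
where $P$ projects onto $\Delta_h$ and $\eta>0$. The choices $\theta=1$ and $\theta=2$ give squared standardised and leave-one-out residuals, respectively. In their experiments, the preconditioner makes the output much less dependent on the initialisation. They advise a larger initial $\theta$, which is then lowered to zero, but their theory covers only $\theta=0$.

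### 1.2. Counting Local Solutions

The Fast-LTS heuristic deals with local minima by random restarts [cf. Rousseeuw and Van Driessen (2006)]. Klouda (2010) characterises these minima, and Krivulin (2012) counts those of Least Median of Squares. Accounting for the influence of an observation on its own fit is known to remove local solutions. This is the idea behind the exchange algorithm of Hawkins (1994), and Lederman et al. (2026) prove a strong effect of this kind for $k$-means. Smoothing a robust loss and then sharpening it again is known as graduated non-convexity [cf. Blake and Zisserman (1987)].

The collapse of exponentially many critical points to a trivial landscape is called topological trivialisation. For Gaussian random fields in a quadratic well, its threshold is found by computing expected counts with the Kac–Rice formula [cf. Fyodorov (2004); Fyodorov and Williams (2007); Ben Arous et al. (2024)]. We follow this strategy and use the same notion of sharpness.

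For empirical risks, the method was developed by Maillard et al. (2020) and Asgari et al. (2025). The closest work is Montanari and Saeed (2026). For smooth non-convex losses with $n$ proportional to $p$, they show that the exponential growth rate vanishes once $n/p$ is sufficiently large, and they conjecture the exact transition.

These results do not apply to (1). The step is constrained, is not derived from an objective function, and couples all weights through the hat values. To the best of our knowledge, its fixed points have not been studied for any $\theta>0$.

### 1.3. Contributions & Outline

For Gaussian data, Theorem 4.1 establishes three facts.

- For $\theta>\theta_c=2/(1-\kappa)^2$, the step (1) has exactly one fixed point on all of $\Delta_h$ with high probability.
- For every $\theta<\theta_c$, the expected number of stable fixed points is exponential in $p$.
- Above a smaller exponent $\theta_v$, with high probability no $h$-subset is a fixed point.

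Thus, we obtain actual uniqueness, which is stronger than a vanishing growth rate, in the whole range above the transition.

Section 2 describes the fixed points, and Section 3 reduces their expected number to a Wishart determinant. Section 4 derives the threshold, Section 5 discusses the choice of $\theta$, and Section 6 concludes. Two auxiliary estimates are proved in the appendices.

## 2. Fixed Points of the Preconditioned Step

In this section, we reduce uniqueness to stability, and we show that all fixed points lie close to the true regression fit.

### 2.1. Data Model and Notation

The rows $x_i\sim\mathcal N(0,\Omega)$ are independent with $\Omega\succ0$, and $y\mid X\sim\mathcal N(X\beta^*,\sigma^2\mathrm{Id})$. The exponent $\theta>0$ is fixed, and we consider any sequence of dimensions with
$$h/n\to\alpha\in(0,1),\qquad p/n\to0,\qquad p/\log n\to\infty.\tag{2}$$
The fixed points are unchanged by standardising the data, so we take $\Omega=\mathrm{Id}$, $\beta^*=0$ and $\sigma=1$. Almost surely, any $p$ rows are linearly independent, and then $F$ is smooth near $\Delta_h$.

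For $g\sim\mathcal N(0,1)$, we define
$$Q(t):=\mathbb P(|g|\le t),\qquad q:=Q^{-1}(\alpha),\qquad \kappa:=qQ'(q)/\alpha,\qquad a:=\theta/2 .$$
Integration by parts gives $\mathbb E[g^2\mid |g|\le q]=1-\kappa\in(0,1)$.

Norms are Euclidean or spectral, and $c,C$ are positive constants independent of $n$. Terms $o(\cdot)$ are uniform in all indices, weights and integration variables. An $m\times p$ standard Gaussian matrix $Y$ satisfies
$$\mathbb P\big(\|Y\|>\sqrt m+\sqrt p+x\big)\le e^{-x^2/2}\quad\text{for } x\ge0\tag{3}$$
[cf. Davidson and Szarek (2001, Theorem II.13)].

### 2.2. Stability and Uniqueness

By the optimality conditions of the projection, $z$ is a fixed point of (1) if and only if there is a $t\ge0$ such that $F_i\le t^2$ whenever $z_i>0$, and $F_i\ge t^2$ whenever $z_i<1$. In particular, the fixed points do not depend on $\eta$.

Let $I:=\{i:z_i=1\}$. If $z$ is not a vertex, let $J$ be the set of fractional coordinates, which has at least two elements. At a vertex, let $J=\{j\}$, where $j$ minimises $F_j$ among the zero weights, and take $t^2=F_j$. The remaining indices form the set $O$. In both cases,
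$$F_i\le t^2\ \ (i\in I),\qquad F_j=t^2\ \ (j\in J),\qquad F_i\ge t^2\ \ (i\in O).\tag{4}$$
We write $k,m,l$ for the sizes of $I,J,O$, so that vertices correspond to $m=1$. Let the columns of $V\in\mathbb R^{m\times(m-1)}$ be an orthonormal basis of $\mathbf 1^\perp$, and put $M:=V^\top(\partial F_J/\partial z_J)V$. An empty matrix has determinant one.

**Definition 2.1 (Stable Fixed Point).** A fixed point is **regular** if the inequalities in (4) are strict and $M$ is nonsingular. It is **stable** if, in addition, all eigenvalues of $M$ have positive real part.

At a regular fixed point, $P$ acts locally as the orthogonal projection onto the affine hull of the face of $z$. Hence, a stable fixed point attracts a neighbourhood whenever $\eta$ is small. The next result is a standard degree argument [cf. Robinson (1992); Simsek et al. (2007)].

**Proposition 2.1.** *If all fixed points are stable, then there is exactly one.*

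**Proof.** Let $\Pi$ project $\mathbb R^n$ onto $\mathbf 1^\perp$. On the hyperplane $\mathbf 1^\top w=h$, consider the continuous map
$$w\mapsto w-P(w)+\Pi F(P(w)).$$
Its zeros are the points $z-\Pi F(z)$ for which $z$ is a fixed point. It differs from a translation by a bounded map, so its degree is one. At each zero, its derivative is block triangular, with diagonal blocks $M$ and an identity. Every zero is therefore isolated and has local degree $\operatorname{sign}\det M=1$. ∎

### 2.3. Localisation

**Definition 2.2 (Localised Fixed Point).** Given $\varepsilon>0$, a fixed point is **localised** if each of the following quantities is at most $\varepsilon$:
$$\frac mn,\quad |t-q|,\quad \|\beta(z)\|,\quad \Big\|\frac{A(z)}h-\mathrm{Id}\Big\|,\quad \Big\|\frac{X_I^\top X_I}h-\mathrm{Id}\Big\|,\quad \max_{i\in I\cup J}\Big|\frac{\|x_i\|^2}p-1\Big| .$$

**Proposition 2.2.** *There is a deterministic sequence $\varepsilon\to0$ such that, with probability $1-O(n^{-2})$, all fixed points are localised.*

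**Proof.** Put $w_i:=(x_i,y_i)\sim\mathcal N(0,\mathrm{Id}_{p+1})$. With probability $1-O(n^{-2})$, the following hold.

(a) $\max_i|\|x_i\|^2/p-1|=o(1)$, by chi-square tail bounds.

(b) The empirical frequencies of all sets $\{w:|v^\top w|\in B_1,\ |u^\top w|\in B_2\}$, with intervals $B_1,B_2$, are within $O(\sqrt{p/n})$ of their probabilities. Indeed, these sets have VC dimension $O(p)$ [cf. Vershynin (2018, Section 8.3)], and the bounded differences inequality applies.

(c) $\|\sum_{i\in B}w_iw_i^\top\|\le C(p+|B|\log(en/|B|))$ for all nonempty index sets $B$, by (3) and a union bound. Thus, any $o(n)$ rows contribute $o(n)$.

Uniformly over unit vectors $v$, these facts give
$$\frac1h\sum_i 1\{|v^\top w_i|\le q\}\,w_iw_i^\top=\mathrm{Id}-\kappa vv^\top+o(1).\tag{5}$$
To see this, test with a unit vector $u$ and truncate $|u^\top w_i|$ at a slowly growing level. The truncated part is controlled by integrating (b). By (b), only $o(n)$ rows exceed the level, and (c) controls them.

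By (b), for each unit $u\in\mathbb R^p$ at most $h/2$ rows satisfy $|u^\top x_i|\le Q^{-1}(\alpha/3)$. Hence $A(z)\succeq cn\,\mathrm{Id}$ on $\Delta_h$, and (a) gives $\tilde h_{ii}=O(p/n)$.

Now take a fixed point, and set $\tau:=(1+\|\beta\|^2)^{1/2}$ and $v:=(-\beta,1)/\tau$, so that $r_i=\tau v^\top w_i$. We have $|r_i|\le t$ if $z_i>0$, and $|r_i|\ge(1-o(1))t$ if $z_i<1$. These cases cover at least $h$ and $n-h$ indices, respectively. Therefore, (b) yields $t/\tau=q+o(1)$ and $m=o(n)$. It also shows that $z$ and the indicator of $I$ differ from the indicator in (5) in $o(n)$ places.

By (c), both $h^{-1}\sum_iz_iw_iw_i^\top$ and $h^{-1}\sum_{i\in I}w_iw_i^\top$ equal $\mathrm{Id}-\kappa vv^\top+o(1)$. The normal equations say that the first $p$ entries of $\sum_iz_iw_iw_i^\top v$ vanish. Thus $(1-\kappa)\|\beta\|/\tau=o(1)$, and all claims follow. ∎

From now on, we fix such a null sequence, enlarged so that $\varepsilon^4\ge p/n+(\log n)/p+|h/n-\alpha|$.

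## 3. The Expected Number of Fixed Points

The equations in (4) depend on the rows in $I$ only through their Gram matrix. As a result, the residuals on $I$ remain rotation invariant after the equations have been solved. In this section, we turn this observation into an exact formula and then evaluate it.

### 3.1. An Exact Formula

Fix a partition $(I,J,O)$ with $m\le\varepsilon n$, and signs $s\in\{\pm1\}^J$. For $m\ge2$, the weights $z_J$ range over the slice $\mathcal D:=\{z_J\in(0,1)^m:\mathbf 1^\top z_J=h-k\}$, where $h-m<k<h$. For $m=1$, we have $k=h$ and $\mathcal D:=\{0\}$, with volume one. After one coordinate is dropped, the slices for the different $k$ tile the unit cube. Therefore,
$$\sum_k\operatorname{vol}_{m-1}(\mathcal D)=\sqrt m.\tag{6}$$

We introduce
$$A_I:=X_I^\top X_I,\quad b:=A_I^{-1}X_I^\top y_I,\quad \hat e:=y_I-X_Ib,\quad \xi:=A_I^{1/2}b,\quad K:=X_JA_I^{-1}X_J^\top .$$
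The variables $A_I,\xi,\|\hat e\|^2,X_J,y_J$ are independent, with $\xi\sim\mathcal N(0,\mathrm{Id}_p)$ and $\|\hat e\|^2\sim\chi^2_{k-p}$. Let $\mathcal G$ be the $\sigma$-field generated by $(A_I,\xi,X_J)$. The normal equations read
$$\beta=b+d,\qquad d:=A_I^{-1}X_J^\top Z_Jr_J,\qquad (\mathrm{Id}+KZ_J)\,r_J=y_J-X_Jb .$$
The equations in (4), with residual signs $s$, require $r_j=\rho_j:=s_jt(1-\tilde h_{jj})^a$ for $j\in J$. This is equivalent to
$$y_J=\Psi(z_J,t):=X_Jb+(\mathrm{Id}+KZ_J)\rho ,$$
where the map $\Psi$ is smooth and determined by $\mathcal G$. Finally, let $\phi_m$ be the standard normal density on $\mathbb R^m$, and put $\Lambda:=hM/(2t^2p)$.

**Proposition 3.1.** *The expected number of solutions of $\Psi(z_J,t)=y_J$ that meet a given measurable requirement is*
$$\mathbb E\int_{\mathcal D}\int_0^\infty \pi\cdot\phi_m(\Psi)\cdot\frac{\sqrt m}{t}\det(\mathrm{Id}+KZ_J)\prod_{j\in J}|\rho_j|\cdot\Big(\frac ph\Big)^{m-1}|\det\Lambda|\;dt\,dz_J.\tag{7}$$
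*Here, $\pi=\pi(z_J,t)$ is the probability of the requirement given $\mathcal G$, when $y_J$ is set to $\Psi(z_J,t)$. Almost surely, all localised fixed points are regular.*

**Proof.** We condition on everything except $y_J$, apply the area formula to $\Psi$ [cf. Evans and Gariepy (1992, Section 3.3)], and take expectations. It remains to compute $|\det\Psi'|$.

The functions $\frac12\log F_j-\log t$, $j\in J$, vanish when $y_J=\Psi$. Their derivative in $y_J$ is $\operatorname{diag}(\rho)^{-1}(\mathrm{Id}+KZ_J)^{-1}$. Their derivative along $\mathcal D\times(0,\infty)$ is $[LV,\,-\mathbf 1/t]$, where $L:=(2t^2)^{-1}\partial F_J/\partial z_J$. Multiplying by the orthogonal matrix $[V,\mathbf 1/\sqrt m]^\top$ shows that this derivative has absolute determinant $\sqrt m\,t^{-1}|\det V^\top LV|$. Since $V^\top LV=(p/h)\Lambda$, the chain rule gives (7).

The integrand vanishes where $M$ is singular. Given $X$ and $b$, each $r_i$ with $i\notin J$ has a continuous law at a fixed $(z_J,t)$, while its threshold is determined. Hence, $\pi=0$ for the requirement that an inequality in (4) is tight. This proves regularity. ∎

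To evaluate $\pi$, note that $\beta$ and $d$ are determined by $\mathcal G$ and $(z_J,t)$. Given $\mathcal G$, the residuals on $O$ are therefore independent $\mathcal N(0,1+\|\beta\|^2)$ variables, and they are independent of the rows in $I$. Multiplying $(X_I,y_I)$ from the left by an orthogonal matrix preserves its law, as well as $A_I$ and $\xi$. Consequently, given $\mathcal G$,
$$\hat e\ \text{ and }\ r_I=\hat e-X_Id\ \text{ are rotation invariant, and }\ \|r_I\|^2=\|\hat e\|^2+d^\top A_Id.\tag{8}$$

### 3.2. Reduction to a Wishart Determinant

The matrix $Y:=V^\top\operatorname{diag}(s)X_J$ is standard Gaussian of size $(m-1)\times p$. Let $\lambda_1,\dots,\lambda_{m-1}$ be the eigenvalues of $W:=YY^\top/p$, and let $T:=\|X_J\|^2$. For a given $m$, the law of $(\xi,W,T)$ depends on neither the partition nor the signs.

If $m/p\to\mu>0$, the spectral distribution of $W$ tends to the Marchenko–Pastur law $\nu_\mu$, whose upper edge is $(1+\sqrt\mu)^2$ [cf. Bai and Silverstein (2010, ch. 3)]. We define
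$$U(\mu):=\mu\int\log|a-x|\,\nu_\mu(dx),\qquad S(\mu):=\mu\log\frac{e\kappa}{\mu}+U(\mu)-\kappa a-\log(1-\kappa),$$
with $U(0):=0$ and $S(0):=-\kappa a-\log(1-\kappa)$. We also set
$$c_m:=\frac{(\kappa p)^m}{m!}\,e^{-\kappa ap}\,(1-\kappa)^{-p/2}.$$
By Stirling's formula, $c_m(1-\kappa)^{-p/2}e^{pU(\mu)}=e^{pS(\mu)+o(p)}$ whenever $m/p\to\mu$.

**Proposition 3.2.** *There is a deterministic sequence $\delta\to0$ with the following properties.*

*(i) Every localised fixed point satisfies*
$$\|\Lambda-(a\,\mathrm{Id}-W)\|\le\delta(1+T/p),\qquad \big|h\|\beta\|^2-\|\xi\|^2\big|\le\delta(\|\xi\|^2+T).\tag{9}$$

*(ii) For each $m$ and each Borel set $\mathcal B$, the expected number of localised fixed points with $|J|=m$ and $(\xi,W,T)\in\mathcal B$ is at most*
$$c_m\,e^{\delta(m+p)}\,\mathbb E\big[e^{(\kappa/2+\delta)\|\xi\|^2}H\,1_{\mathcal B}\big],\qquad H:=e^{\delta T}\prod_{j=1}^{m-1}\big(|a-\lambda_j|+\delta(1+T/p)\big).\tag{10}$$

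*(iii) Let $m=1$ and $\mu=0$, or let $m=\lfloor\mu p\rfloor$ with a fixed $\mu>0$ such that $(1+\sqrt\mu)^2<a$. Then the expected number of stable localised fixed points with $|J|=m$ is at least $e^{pS(\mu)-o(p)}$.*

**Proof.** Call $(z_J,t)$ admissible if it meets all conditions of Definition 2.2, except possibly those on $\|x_i\|$ for $i\in I$. Admissibility is determined by $\mathcal G$, and only admissible pairs contribute to the counts. All estimates below refer to such pairs.

(i) Let $G:=X_JA(z)^{-1}X_J^\top$. From $\partial\beta/\partial z_j=A^{-1}x_jr_j$, we obtain
$$L_{ij}=-G_{ij}\frac{\rho_j}{\rho_i}+a\,\frac{1\{i=j\}\,G_{ii}-z_iG_{ij}^2}{1-\tilde h_{ii}} .$$
Admissibility gives $hG=X_JX_J^\top+o(T)$, $G_{jj}=(1+o(1))p/h$ and $\rho_j=s_jq+o(1)$. By Schur's inequality for Hadamard products, the matrix $(G_{ij}^2)$ has norm at most $\|G\|\max_jG_{jj}=O(Tp/n^2)$. This proves the first bound.

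The second follows from $h\|b\|^2=(1+o(1))\|\xi\|^2$ and $h\|d\|^2=O(Tm/n)=o(T)$.

(ii) We estimate the factors in (7) one by one.

*Rows in $J$.* As $\Psi=\rho+X_J\beta$, we have $\|\Psi\|^2=mq^2+o(m+T)$. Moreover, $1\le\det(\mathrm{Id}+KZ_J)\le e^{\operatorname{tr}K}=e^{o(m)}$. Including the $2^m$ choices of signs, we get
$$2^m\phi_m(\Psi)\det(\mathrm{Id}+KZ_J)\prod_j|\rho_j|=(\alpha\kappa)^me^{o(m+T)}.\tag{11}$$

*Rows in $O$.* Their hat values vanish, and $l=(1-\alpha+o(1))n$. By the mean value theorem and (i), their inequalities hold with probability
$$\Big(1-Q\Big(\frac{t}{\sqrt{1+\|\beta\|^2}}\Big)\Big)^l=(1-Q(t))^l\,e^{(\kappa/2+o(1))h\|\beta\|^2}=(1-Q(t))^l\,e^{\kappa\|\xi\|^2/2+o(\|\xi\|^2+T)}.\tag{12}$$

*Rows in $I$.* If the conditions on $\|x_i\|$ hold, all thresholds $t(1-\tilde h_{ii})^a$ lie between the two numbers $t_\pm:=t\,(1-(a\mp C\varepsilon)p/h)$. These satisfy $Q(t_\pm)^k=Q(t)^ke^{-\kappa ap+o(p)}$. By (8) and Proposition A.1, the requirements on $I$ have probability at most
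$$\mathbb P(\|\hat e\|_\infty\le t_+)=Q(t)^k\,e^{-\kappa ap}(1-\kappa)^{-p/2}e^{o(p)}.\tag{13}$$

*Threshold and partitions.* Substituting $x=Q(t)$ gives a Beta integral, so
$$\frac{n!}{k!\,m!\,l!}\int_{q-\varepsilon}^{q+\varepsilon}Q(t)^k(1-Q(t))^l\,dt\le\frac{C\,n!}{m!\,(n-m+1)!}=\frac{C\,n^{m-1}e^{o(m)}}{m!}.\tag{14}$$

Finally, (9) and Weyl's inequality for singular values bound $|\det\Lambda|$ by the product in $H$. Combining (6), (7) and (11)–(14) yields (10) for a suitable $\delta\to0$.

(iii) We restrict (7) to the $\mathcal G$-event on which
$$\|A_I/h-\mathrm{Id}\|\le\varepsilon/4,\qquad \max_{j\in J}\big|\|x_j\|^2/p-1\big|\le\varepsilon,\qquad T\le Cp,\qquad \|\xi\|^2\le\frac{2p}{1-\kappa}.$$
If $m>1$, we also require $\|W\|\le a-c$ and $\det(a\,\mathrm{Id}-W)\ge e^{pU(\mu)-o(p)}$. By (3) and the Marchenko–Pastur theorem, the conditions that do not involve $\xi$ hold with probability $1-o(1)$. They are independent of $\xi$. The restricted expectation of $e^{\kappa\|\xi\|^2/2}$ is $(1-o(1))(1-\kappa)^{-p/2}$.

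On this event, $\|\beta\|=O(\sqrt{p/n})$ and $\|A(z)-A_I\|=O(p)$. Hence, all pairs with $|t-q|\le\varepsilon$ are admissible. By (9), the symmetric part of $\Lambda$ is positive definite, and $\det\Lambda\ge e^{pU(\mu)-o(p)}$.

The estimates (11) and (12) are two-sided. Inequality (14) can be reversed up to a constant, because the Beta law concentrates within $o(\varepsilon)$ of $\alpha$. It remains to reverse (13).

By (8), $r_I$ has the conditional law of $\hat e\,(1+d^\top A_Id/\|\hat e\|^2)^{1/2}$, where $d^\top A_Id=o(p)$. If $\|\hat e\|^2\ge(1-\kappa)k/2$, the scaling factor is $1+o(p/n)$. By Proposition A.1, the event
$$\|r_I\|_\infty<t_-,\qquad \|r_I\|^2\ge(1-\kappa)k/2$$
therefore has probability at least the right-hand side of (13).

We now condition also on such an $r_I$ and verify the conditions on $\|x_i\|$. The law of $X_I$ is still invariant under orthogonal maps that fix $r_I$. Let $\mathcal L_1$ be the intersection of the column space of $X_I$ with $r_I^\perp$, and let $\mathcal L_2$ be its projection onto $r_I^\perp$. Both are uniformly distributed subspaces of $r_I^\perp$, of dimension $p-1$ or $p$. The column space lies between $\mathcal L_1$ and $\mathcal L_2\oplus\operatorname{span}(r_I)$.

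The squared projection of the $i$th coordinate vector onto $\mathcal L_1$ or $\mathcal L_2$ is a Beta variable times $1-r_i^2/\|r_I\|^2$, and $r_i^2/\|r_I\|^2=O(1/n)$. Chi-square tails and a union bound give, with probability $1-o(1)$,
$$x_i^\top A_I^{-1}x_i=\big(1+O(\sqrt{\log n/p})\big)\,p/k\quad\text{for all } i\in I.$$
It follows that $|\|x_i\|^2/p-1|\le\varepsilon$. Together with $\|r_I\|_\infty<t_-$, this gives the strict inequalities on $I$ and completes the proof. ∎

## 4. The Uniqueness Threshold

By the previous section, $S(\mu)$ governs the fixed points with about $\mu p$ fractional weights. In view of (9), their stability is decided by comparing $(1+\sqrt\mu)^2$ with $a$. We now maximise $S$. To this end, write $u:=\sqrt a=\sqrt{\theta/2}$, and define
$$\theta_c:=\frac{2}{(1-\kappa)^2},\qquad \theta_v:=\frac2\kappa\log\frac1{1-\kappa},$$
which satisfy $2<\theta_v<\theta_c$. Furthermore, let
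$$\Sigma(\theta):=\begin{cases}-\log(1-\kappa)-\kappa\theta/2, & 0<\theta\le2,\\[2pt] (u-1)^2\log\dfrac{\kappa u}{u-1}+(1-\kappa)u^2-u-\log\big((1-\kappa)u\big), & 2<\theta<\theta_c,\\[4pt] 0, & \theta\ge\theta_c.\end{cases}$$

**Proposition 4.1.** *The function $S$ is continuous, and its maximum over $0\le\mu\le(u-1)_+^2$ is $\Sigma(\theta)$. This value is positive for $\theta<\theta_c$. If $\theta>\theta_c$, then $S$ has the unique maximiser*
$$\mu^*:=\kappa\Big(\frac\theta2-\frac1{1-\kappa}\Big)\in\big(0,(u-1)^2\big)$$
*on the whole of $[0,\infty)$, and $S(\mu^*)=0$.*

**Proof.** Continuity follows from the explicit Marchenko–Pastur density, as $a>0$. For $a\le1$, we only need $S(0)\ge-\log(1-\kappa)-\kappa>0$. Let $a>1$, and let $\chi$ be a root of smallest modulus of $(a-\chi)(\chi-1)=\mu\chi$. We first show that
$$U(\mu)=\operatorname{Re}\big[\mu\log(a-\chi)+\chi-1-\log\chi\big].\tag{15}$$

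For the moment, take $a$ complex, with $\operatorname{Re}a>1$ and $\operatorname{Im}a>0$. The two roots have different moduli, because $(a+1-\mu)/\sqrt a$ is not real. The Cauchy transform $\zeta(a):=\int(a-x)^{-1}\nu_\mu(dx)$ satisfies the Marchenko–Pastur equation $1/\zeta=a-1/(1-\mu\zeta)$. Thus, $1/(1-\mu\zeta)$ is a root. It tends to one at infinity, so it equals $\chi$.

The bracket in (15) is stationary in $\chi$, so its derivative in $a$ is $\mu/(a-\chi)=\mu\zeta$. Both sides of (15) equal $\mu\log|a|+o(1)$ at infinity, and hence they agree. Letting $\operatorname{Im}a\downarrow0$ proves (15).

For $\mu\ne(u\pm1)^2$, stationarity also gives
$$S'(\mu)=\log\frac{\kappa|a-\chi|}{\mu}=\log\frac{\kappa|\chi|}{|\chi-1|}.$$
We distinguish three ranges.

- For $0<\mu<(u-1)^2$, the root $\chi$ increases from $1$ to $u$. Here, $S'$ has the sign of $1/(1-\kappa)-\chi$.
- For $(u-1)^2<\mu<(u+1)^2$, we have $|\chi|=u$ and $|\chi-1|^2=\mu$. Hence, $S'<\log(\kappa u/(u-1))$, which is negative if $\theta>\theta_c$.
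- For $\mu>(u+1)^2$, we have $\chi<0$, so $S'<\log\kappa<0$.

The condition $\theta\ge\theta_c$ means $u\ge1/(1-\kappa)$. In this case, the maximum is attained only at $\chi=1/(1-\kappa)$, that is, at $\mu=\kappa(a-\chi)=\mu^*$. Formula (15) gives $S(\mu^*)=0$.

If $2<\theta<\theta_c$, then $S$ increases up to $\mu=(u-1)^2$. There $\chi=u$, and (15) gives $S=\Sigma(\theta)$. With $w:=\kappa u/(u-1)>1$, we find
$$d\Sigma/du=2(u-1)(1-w+\log w)<0 .$$
Since $\Sigma\to0$ as $\theta\uparrow\theta_c$, it is positive below $\theta_c$. ∎

With these preparations, we can state the main result.

**Theorem 4.1 (Fixed Points of the Preconditioned Step).** *Under the Gaussian model and (2), the following statements hold.*

*(i) Let $N_\theta$ be the number of stable localised fixed points, which with probability $1-O(n^{-2})$ is the number of all stable fixed points. Then*
$$\frac1p\log\mathbb E N_\theta\to\Sigma(\theta).$$
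*In particular, the expected number of stable fixed points grows exponentially for every $\theta<\theta_c$.*

*(ii) If $\theta>\theta_c$, then with probability $1-O(n^{-2})$ the step (1) has exactly one fixed point $z^*\in\Delta_h$, and $z^*$ is stable.*

*(iii) In this case, $z^*$ has $(\mu^*+o_{\mathbb P}(1))\,p$ fractional weights, and*
$$\big\|\Omega^{1/2}(\beta(z^*)-\beta^*)\big\|^2=(1+o_{\mathbb P}(1))\,\frac{\sigma^2p}{\alpha(1-\kappa)\,n}.$$

*(iv) The expected number of localised fixed points that are vertices is $\exp\big(p\,\kappa(\theta_v-\theta)/2+o(p)\big)$. If $\theta>\theta_v$, then with probability $1-O(n^{-2})$ no vertex is a fixed point.*

**Proof.** We begin with a common reduction. By Proposition B.1(i), the bound (10) is at most $(C(p/m+\delta))^m$ for $m\ge p$. For a large constant $R$, the values $m\ge Rp$ therefore contribute at most $2^{1-Rp}$ in total.

Only $O(p)$ values of $m$ remain, so it suffices to bound the largest term. After passing to a subsequence, we may assume that $m/p\to\mu\in[0,R]$ for this term. Let $\mathcal B$ be a condition on $(W,T)$. The independence of $\xi$, the Cauchy–Schwarz inequality and Proposition B.1(ii) bound (10) by
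$$e^{pS(\mu)+o(p)}\,\mathbb P(\mathcal B)^{1/2}.\tag{16}$$

(i) We use a theorem of Kahan (1975): if $B$ is symmetric and $E$ is arbitrary, the eigenvalues of $B$ and $B+E$ can be matched so that their squared distances sum to at most $2\|E\|_F^2$. By (9), a stable localised fixed point thus satisfies
$$\sum_j(\lambda_j-a)_+^2\le2m\,\delta^2(1+T/p)^2.\tag{17}$$
If $\mu>(u-1)_+^2$, then Proposition B.1(iii) makes (16) negligible for this condition. Otherwise, $S(\mu)\le\Sigma(\theta)$. This proves the upper bound. The lower bound follows from Proposition 3.2(iii), Proposition 4.1 and the continuity of $S$.

(ii) Suppose that a localised fixed point is regular but not stable. Then the symmetric part of $\Lambda$ is not positive definite, and (9) implies
$$\|W\|\ge a-\delta(1+T/p).\tag{18}$$
We apply (16) to this condition. If $\mu\ne\mu^*$, then $S(\mu)<0$. If $\mu=\mu^*$, then $S(\mu)=0$ and $(1+\sqrt\mu)^2<a$, so (18) has probability at most $e^{-cp}$ by (3).

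The exponential rate is thus negative along every subsequence considered. Consequently, the expected number of such fixed points is at most $e^{-cp}=o(n^{-2})$. By Propositions 2.2 and 3.1, all fixed points are stable with probability $1-O(n^{-2})$. Proposition 2.1 then gives uniqueness.

(iii) Fix $\gamma>0$. The same argument excludes localised fixed points with $|m/p-\mu^*|\ge\gamma$, and those with $T>Cp$ for a large $C$. After normalisation, the weight in (10) turns the law of $\xi$ into $\mathcal N(0,(1-\kappa-2\delta)^{-1}\mathrm{Id})$. The condition $|\|\xi\|^2/p-1/(1-\kappa)|\ge\gamma$ therefore costs a factor $e^{-cp}$, and it is excluded as well. Now (9) gives $h\|\beta\|^2/p\to1/(1-\kappa)$ in probability.

(iv) For $m=1$, Proposition 3.2(iii) and (16) give the rate $S(0)=\kappa(\theta_v-\theta)/2$. Markov's inequality and Proposition 2.2 complete the proof. ∎

## 5. Application to the Choice of the Exponent

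Table 1 evaluates the formulas for common retained fractions. Its last two columns give the factor by which each additional covariate multiplies the expected number of stable fixed points. Standardised and leave-one-out residuals are never sufficient for trivialisation, since $\theta_c>2$ for every $\alpha$.

**Table 1.** Thresholds and Growth Factors.

| $\alpha$ | $\kappa$ | $\theta_v$ | $\theta_c$ | $e^{\Sigma(1)}$ | $e^{\Sigma(2)}$ |
|---|---|---|---|---|---|
| 0.50 | 0.857 | 4.54 | 98.3 | 4.57 | 2.97 |
| 0.60 | 0.785 | 3.92 | 43.4 | 3.15 | 2.12 |
| 0.75 | 0.631 | 3.16 | 14.7 | 1.98 | 1.44 |
| 0.90 | 0.377 | 2.51 | 5.15 | 1.33 | 1.10 |

The factor $\alpha(1-\kappa)$ in Theorem 4.1(iii) is the classical Gaussian efficiency of LTS, about 7.1% for $\alpha=1/2$. Relative to this benchmark, uniqueness costs no accuracy to first order.

The proof also suggests why the preconditioner works. In our model, all $x_i^\top A^{-1}x_i$ are close to $p/h$, so there are no leverage points to detect. The effect comes from the factor $z_i$ inside $\tilde h_{ii}$. Near the trimming boundary, $F_i\approx r_i^2+\theta q^2(p/h)z_i$, which is the gradient of $f$ plus a small convex quadratic. Lowering $\theta$ can thus be read as a form of graduated non-convexity.

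The next result covers small proportional dimensions, arbitrary starting points and added outliers.

**Proposition 5.1.** *For every $\alpha\in(0,1)$ and $\theta>\theta_c$, there is a constant $C$ with the following property. If $C\log n\le p\le n/C$ and $|h/n-\alpha|\le1/C$, then with probability at least $1-1/n$:*

*(i) The step (1) has exactly one fixed point $z^*$.*

*(ii) Every sequence in $\Delta_h$ along which $P(z-\eta F(z))-z\to0$, with step sizes in a compact subset of $(0,\infty)$, converges to $z^*$.*

*(iii) If arbitrary observations are added and $h$ is kept, at most one fixed point gives zero weight to all of them.*

**Proof.** If (i) failed for every $C$, counterexamples with $C\to\infty$ would satisfy (2) and contradict Theorem 4.1(ii). In (ii), every accumulation point is a fixed point by continuity, and $\Delta_h$ is compact. In (iii), such a fixed point restricts to a fixed point of the Gaussian sample. ∎

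The vector in (ii) is the search direction whose norm sBDCA uses in its stopping test.

## 6. Conclusions

In this paper, we determined how much leverage preconditioning is needed to leave the LTS step with a single fixed point on Gaussian data. An exact counting formula reduced the question to a Wishart determinant, and a degree argument turned the resulting estimates into uniqueness for all $\theta>2/(1-\kappa)^2$.

Several questions remain open. Below $\theta_c$, our lower bound concerns the expected number of fixed points, and we have not shown that a typical sample has many. Above $\theta_c$, we have proved uniqueness and local attraction, but not that the search directions vanish from every start. Moreover, sBDCA may lower $\theta$ before reaching $z^*$. Finally, it would be valuable to treat an intercept, non-Gaussian errors, larger ratios $p/n$, and fixed points that give weight to outliers.

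## Appendix A. Least Squares Residuals in a Cube

In Subsection 3.2, we used the probability that all least squares residuals stay below a threshold. This appendix computes it.

**Proposition A.1.** *Let $\hat e\in\mathbb R^k$ be rotation invariant with $\|\hat e\|^2\sim\chi^2_{k-p}$, where $p\to\infty$ and $p=o(k)$. Uniformly for $t=q+o(1)$,*
$$\mathbb P(\|\hat e\|_\infty\le t)=Q(t)^k(1-\kappa)^{-p/2}e^{o(p)}.$$
*The same holds under the additional requirement $\|\hat e\|^2\ge(1-\kappa)k/2$.*

**Proof.** The density of $\hat e$ with respect to the law of $g\sim\mathcal N(0,\mathrm{Id}_k)$ is
$$\frac{\Gamma(k/2)}{\Gamma((k-p)/2)}\Big(\frac2{\|g\|^2}\Big)^{p/2}=e^{o(p)}\Big(\frac k{\|g\|^2}\Big)^{p/2}.$$
The event $\|g\|_\infty\le t$ has probability $Q(t)^k$. Conditionally on it, the $g_i$ are independent and bounded, with variance $1-\kappa+o(1)$. By Hoeffding's inequality, $\|g\|^2/k$ lies within any fixed $\gamma>0$ of $1-\kappa$, except with probability $e^{-ck}$.

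Under the same conditional law, the inequality of arithmetic and geometric means and Jensen's inequality give
$$\mathbb E\big(k/\|g\|^2\big)^p\le\big(\mathbb E|g_1|^{-2p/k}\big)^k\le\big(\mathbb E|g_1|^{-1/2}\big)^{4p}\le C^p .$$
By the Cauchy–Schwarz inequality, the exceptional event contributes at most $C^{p/2}e^{-ck/2}=o(1)$ to $\mathbb E(k/\|g\|^2)^{p/2}$. Letting $\gamma\downarrow0$ proves both claims. ∎

## Appendix B. Estimates for the Wishart Matrix

This appendix provides the bounds on the variable $H$ from (10) that were used in Section 4. Here, $e^{-\omega(p)}$ denotes a quantity that is eventually smaller than $e^{-Cp}$ for every $C$.

**Proposition B.1.**

*(i) For all $m$, we have $(\mathbb EH^4)^{1/4}\le C^{m+p}(1+\delta m/p)^m$.*

*(ii) If $m/p\to\mu\in[0,\infty)$, then $(\mathbb EH^2)^{1/2}\le e^{pU(\mu)+o(p)}$.*

*(iii) If, in addition, $\mu>0$ and $(1+\sqrt\mu)^2>a$, then (17) has probability $e^{-\omega(p)}$.*

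**Proof.** (i) The $j$th factor of the product in $H$ is at most $(a+1+\delta T/p)(1+\lambda_j)$. At most $p$ eigenvalues are nonzero, and none exceeds $T/p$. Hence,
$$\prod_j(1+\lambda_j)\le(1+T/p)^p\le64^pe^{T/64},\qquad (a+1+\delta T/p)^m\le(a+1+64\,\delta m/p)^me^{T/64}.$$
Once $\delta\le1/32$, it follows that $H\le64^p(a+1+64\,\delta m/p)^me^{T/16}$. By (3), $\mathbb Ee^{T/4}\le C^{m+p}$, which gives the claim.

(ii) Suppose that $x\mapsto\varphi(x^2)$ is Lipschitz. As $m=O(p)$, the sum $\sum_j\varphi(\lambda_j)$ is an $O(1)$-Lipschitz function of $Y$ in the Frobenius norm [cf. Guionnet and Zeitouni (2000)]. For every fixed $\gamma>0$, Gaussian concentration and the Marchenko–Pastur theorem yield
$$\mathbb P\Big(\Big|\frac1p\sum_j\varphi(\lambda_j)-\mu\int\varphi\,d\nu_\mu\Big|>\gamma\Big)\le e^{-cp^2},\tag{19}$$
where the centring term is zero if $\mu=0$.

Since $\delta\to0$, (3) gives $\delta(1+T/p)\le\gamma$ except with probability $e^{-\omega(p)}$. We apply (19) to $\varphi(x)=\log(|a-x|+\gamma)$. Outside an event of probability $e^{-\omega(p)}$, we obtain
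$$\frac1p\log H\le\mu\int\log(|a-x|+\gamma)\,\nu_\mu(dx)+2\gamma .$$
By (i) and the Cauchy–Schwarz inequality, the exceptional event is negligible in $\mathbb EH^2$. The claim follows as $\gamma\downarrow0$, by monotone convergence.

(iii) We apply (19) to $\varphi(x)=\min\{(x-a)_+^2,1\}$, whose integral is positive. Except with probability $e^{-\omega(p)}$, the left-hand side of (17) is at least $cp$, while the right-hand side is at most $2m\gamma^2$. For a small $\gamma$, these bounds rule out (17). ∎
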